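\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Exact Minimax Bias for Regression, Principal Directions and Shape from Ratios of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median has the smallest worst-case bias when a fraction $\eps$ of a univariate distribution is contaminated. For multiple regression, the corresponding minimax bias has been known only up to a constant factor, which is about two in the bounds of Maronna and Yohai from 1993. We determine it exactly for spherical carriers, in every dimension and for every $\eps<1/2$. It is attained by a single estimator, a multivariate median of ratios, which uses neither $\eps$ nor the distribution of the data. For Gaussian data, and for all heavy-tailed data of the form $A^{1/2}\vect{G}$, its value is the Cauchy quantile $\tan(\pi\eps/(2(1-\eps)))$. The same method gives the exact minimax bias for a bivariate shape matrix, and for the leading principal direction of a spiked model when that bias is below $30^\circ$. When the scatter matrix is entirely unknown, we solve the regression and shape problems in all dimensions for $\eps$ above an absolute constant smaller than $1/2$. For small $\eps$ we lower the factor for affine equivariant regression from $2$ to $\sqrt2$, and we give a classical regression model in which affine equivariance has a strictly positive price.
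\end{abstract}

\section{Introduction}
\label{sec:intro}
The maximum bias of an estimator is the largest error that a fraction $\eps$ of outliers can cause when data are unlimited. Huber~\cite{huber} proved that the median minimizes it for a symmetric unimodal location model on the line. Exact solutions for vector and matrix parameters have been much harder to find.

In regression, optimal estimators are known within restricted classes. Martin, Yohai and Zamar~\cite{myz} found the best M-estimator with general scale and the best generalized M-estimator. With a single carrier, the latter is the median of the ratios of response to carrier. Yohai and Zamar~\cite{yz} treated a wide class of estimators based on residuals. He and Simpson~\cite{hs} gave a lower bound for all estimators and showed that locally linear ones cannot attain it in high dimension. Minimum distance estimators come within a constant factor of it~\cite{dl,hs}. Maronna and Yohai~\cite{my} applied the median of ratios to all projections of the carriers. Their bias bound is about twice the lower bound, and a modification comes close to the lower bound for point-mass contamination. Regression depth~\cite{rh,gao} and recent efficient algorithms~\cite{dkpp} also give bias $O(\eps)$ in all dimensions. To our knowledge, it has remained open whether the lower bound is attained over the whole contamination neighborhood once there are two or more carriers.

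The situation is similar for scatter and principal components. Tyler's estimator~\cite{tyler} has minimax bias among M-estimators of shape~\cite{adrover}, and Zamar~\cite{zamar} found the best M-estimator for orthogonal regression. Projection estimators~\cite{msy}, matrix depth~\cite{cgr} and filtering~\cite{novikov} control the bias in high dimension, but do not identify its minimax value.

Our starting point is a device of Sayde, Khater, Fahs and Abou-Faycal~\cite{source}. To perform PCA on superstatistical data $\vect{X}=A^{1/2}\vect{G}$, they divide one marginal by another. The factor $A^{1/2}$ cancels, and the parameters of the resulting Cauchy variable reveal the covariance of $\vect{G}$. We show that such ratios carry all the information needed for minimax bias. For each candidate parameter we divide a vector of marginals by one further marginal and keep the direction of the result. Depth methods compare the masses of hemispheres of such directions. We use Voronoi cells instead, together with an averaging argument that Linhart~\cite{linhart} introduced to compare mean width with circumradius (see also~\cite{bh}).

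\subsubsection*{Our contributions}
Let $b_\eps=\tan\frac{\pi\eps}{2(1-\eps)}$.
\begin{itemize}
\item For regression with spherical carriers, the lower bound of~\cite{hs,my} is attained in every dimension and for every $\eps<1/2$ (Theorem~\ref{th:reg}). For superstatistical data the minimax bias is $b_\eps$ times the error scale. A sample version approaches the same value (Theorem~\ref{th:sample}).
\item For a leading principal direction with eigenvalue ratio $\kappa$ over isotropic noise, the minimax angle $\alpha$ satisfies $\sin2\alpha=2\sqrt\kappa\,b_\eps/(\kappa-1)$, provided this gives $\alpha<\pi/6$ (Theorem~\ref{th:pca}). For a bivariate shape matrix, the minimax condition number is $\tan^2\frac{\pi}{4(1-\eps)}$ (Theorem~\ref{th:shape}).
\item For superstatistical data with unknown scatter, affine equivariant estimators attain the regression and shape values in every dimension when $\eps\ge\eps_0$, for an absolute $\eps_0<1/2$. As $\eps\to0$ the regression estimator is within a factor $\sqrt2$ (Theorem~\ref{th:affine}). In a model with Laplace errors, no affine equivariant estimator attains the lower bound for small $\eps$ (Theorem~\ref{th:gap}).
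\end{itemize}

Section~\ref{sec:pre} collects facts on ratios and Section~\ref{sec:pf} states the problems. Section~\ref{sec:mr} proves the main results, Section~\ref{sec:method} treats finite samples and gives numerical values, and Section~\ref{sec:conc} lists what remains open.

\paragraph*{Notations}
Bold lowercase and uppercase letters denote deterministic and random vectors. We write $\|\cdot\|$ for the Euclidean norm and $\sigma$ for the uniform probability measure on the unit sphere $\Sph^{m-1}\subset\R^m$. The direction of $\vect{x}\neq\vect{0}$ is $\vect{x}/\|\vect{x}\|$. The total variation distance between laws with densities $p_1,p_2$ is $\TV=\int\max(p_1,p_2)-1$. The letters $c$ and $C$ denote positive absolute constants.

\section{Preliminaries}
\label{sec:pre}
A vector is \emph{superstatistical} if $\vect{X}=A^{1/2}\vect{G}$, where $\vect{G}\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $A>0$ is independent of $\vect{G}$. Gaussian, Student and elliptical stable vectors are examples. The density has the form $(\det\Sigma)^{-1/2}h(\vect{x}^\top\Sigma^{-1}\vect{x})$ with $h$ nonincreasing.

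As in~\cite{source}, the ratio $X_1/X_2=G_1/G_2$ is Cauchy~\cite{curtiss}, with location $\Sigma_{12}/\Sigma_{22}$ and scale $(\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2)^{1/2}/\Sigma_{22}$. Hence, for every law of $A$,
\begin{equation}
P\Big(\frac{X_1}{X_2}>0\Big)=\frac12+\frac1\pi\arctan\frac{\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2}}.
\label{eq:sign}
\end{equation}
If $\Sigma_{12}=0$ and $\Sigma_{11}/\Sigma_{22}=e^{2r}$, then
\begin{equation}
P\big(|X_1|>|X_2|\big)=\frac2\pi\arctan e^{r}=\frac12+\frac1\pi\arctan(\sinh r).
\label{eq:mod}
\end{equation}
Both formulas apply to any two linearly independent linear forms in $\vect{X}$. Throughout, $0<\eps<1/2$ and
\begin{equation}
q_\eps=\frac1{2(1-\eps)}=\frac12+\frac1\pi\arctan b_\eps .
\label{eq:q}
\end{equation}

\section{Problem Formulation}
\label{sec:pf}
A law $Q$ is an $\eps$-contamination of $P$ if $Q=(1-\eps)P+\eps H$ for some law $H$, that is, if $Q\ge(1-\eps)P$. As usual in the theory of maximum bias, an estimator is a map $T$ from laws to parameters. For a family $(P_\theta)$ and a metric $D$, the \emph{minimax bias} is
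\[
\inf_T\ \sup_\theta\ \sup_{Q\ge(1-\eps)P_\theta}D\big(T(Q),\theta\big).
\]
The classical lower bound~\cite{huber,hs} uses two parameters $\theta_\pm$ with densities $p_\pm$:
\begin{equation}
\int\max(p_+,p_-)\le2q_\eps\quad\Longrightarrow\quad\text{the minimax bias is at least }\tfrac12D(\theta_+,\theta_-).
\label{eq:lower}
\end{equation}
Indeed, some law $Q$ then dominates $(1-\eps)\max(p_+,p_-)$ and is a contamination of both. We ask whether this bound is attained in three problems.

\emph{Regression.} We observe $(\vect{Z},Y)$, where
\begin{equation}
Y=\bbeta^\top\vect{Z}+E,\qquad\vect{Z}=R\,\vect{U}\in\R^p .
\label{eq:model}
\end{equation}
Here $R>0$, the vector $\vect{U}$ is uniform on $\Sph^{p-1}$ and independent of $(R,E)$, and given $R$ the error $E$ has a symmetric unimodal density. The metric is Euclidean. Let $F$ be the distribution function of the ratio $E/Z_1$. It is continuous and symmetric, and we put $F^{-1}(q)=\sup\{r:F(r)\le q\}$. The model covers spherical carriers with independent errors. It also covers $(\vect{Z},E/s)=A^{1/2}\vect{G}$ with $\Sigma=\mat{I}_{p+1}$, where $F^{-1}(q_\eps)=s\,b_\eps$. Elliptical carriers of known shape reduce to it by a linear map.

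\emph{Principal direction.} The vector $\vect{X}\in\R^d$ is superstatistical with $\Sigma=\mat{I}_d+(\kappa-1)\vect{v}\vect{v}^\top$, where $\kappa>1$ and $\|\vect{v}\|=1$. The parameter is the line spanned by $\vect{v}$, and the metric is the angle between lines.

\emph{Shape.} The vector $\vect{X}\in\R^d$ is superstatistical, and the parameter is $\Sigma$, normalized by $\det\Sigma=1$. The metric is half the logarithm of the relative condition number:
\[
D(\mat{S},\Sigma)=\frac12\ln\frac{\lambda_{\max}(\mat{S}^{-1}\Sigma)}{\lambda_{\min}(\mat{S}^{-1}\Sigma)} .
\]

\section{Main Results}
\label{sec:mr}

\subsection{A Multivariate Median of Ratios}
We first build the estimator in a form that serves all three problems. Let $\vect{W}$ be a statistic with values in $\Sph^{m-1}$. It may be undefined for some observations, which then belong to no event $\{\vect{W}\in\mathcal C\}$.

\begin{definition}[Cells and supported directions]
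\label{def:cell}
A \emph{cell about} $\vect{u}\in\Sph^{m-1}$ is a set
\[
\mathcal C=\{\vect{w}\in\Sph^{m-1}:\ \vect{w}^\top\vect{u}>\vect{w}^\top\vect{u}_j\text{ for }j=1,\dots,k\},
\]
where $1\le k\le m$, the $\vect{u}_j\ne\vect{u}$ are unit vectors, and $\vect{0}$ lies in the convex hull of $\vect{u},\vect{u}_1,\dots,\vect{u}_k$. The direction $\vect{u}$ is \emph{supported} under $Q$ if $Q(\vect{W}\in\mathcal C)>\sigma(\mathcal C)$ for every cell $\mathcal C$ about $\vect{u}$.
\end{definition}

We say that $\vect{W}$ \emph{leans toward} $\vect{u}$ under $P$ if it has a density $g(\vect{w}^\top\vect{u})$ with respect to $\sigma$, with $g$ nondecreasing on $(0,1]$.

\begin{lemma}
\label{lem:cell}
If $\vect{W}$ leans toward $\vect{u}$ under $P$, then every cell $\mathcal C$ about $\vect{u}$ satisfies
\begin{equation}
P(\vect{W}\in\mathcal C)\ge2\,\sigma(\mathcal C)\,P(\vect{W}^\top\vect{u}>0).
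\label{eq:cell}
\end{equation}
If moreover $P(\vect{W}^\top\vect{u}>0)>q_\eps$, then $\vect{u}$ is supported under every $Q\ge(1-\eps)P$.
\end{lemma}
\begin{proof}
For $m=1$ the only cell is $\{\vect{u}\}$ and \eqref{eq:cell} is an equality. Let $m\ge2$ and $\vect{w}\in\mathcal C$. A convex combination of $\vect{w}^\top\vect{u}$ and the smaller numbers $\vect{w}^\top\vect{u}_j$ vanishes, and its weight is not all on $\vect{u}$. Hence $\vect{w}^\top\vect{u}>0$.

Write the points of this hemisphere as $\cos\psi\,\vect{u}+\sin\psi\,\vect{e}$, with $0\le\psi<\pi/2$ and $\vect{e}\perp\vect{u}$ a unit vector. The conditions defining $\mathcal C$ read $1-\vect{u}^\top\vect{u}_j>\tan\psi\;\vect{e}^\top\vect{u}_j$. For each $\vect{e}$ they hold on an initial interval of $[0,\pi/2)$. Since $g(\cos\psi)$ is nonincreasing, its average over that interval, with weight $\sin^{m-2}\psi$, is at least its average over $[0,\pi/2)$. The latter equals $2P(\vect{W}^\top\vect{u}>0)$. Integrating over $\vect{e}$ gives \eqref{eq:cell}.

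Finally, $\sigma(\mathcal C)>0$ because $\mathcal C$ is open and contains $\vect{u}$. The last claim follows from $2(1-\eps)q_\eps=1$.
\end{proof}

\begin{lemma}
\label{lem:hemi}
Under any law $Q$, every finite set of supported directions lies in an open hemisphere.
\end{lemma}
\begin{proof}
Otherwise $\vect{0}$ is in its convex hull. By Carath\'eodory's theorem, $\vect{0}$ is in the convex hull of $k\le m+1$ distinct supported directions. Their open Voronoi regions $\mathcal C_1,\dots,\mathcal C_k$ are cells about them. These regions are disjoint and cover the sphere up to a $\sigma$-null set. Thus $1\ge\sum_iQ(\vect{W}\in\mathcal C_i)>\sum_i\sigma(\mathcal C_i)=1$, a contradiction.
\end{proof}

Now let the parameter space be Euclidean or hyperbolic space of dimension $m$. For $t\ne\theta$, let $\vect{u}(t,\theta)$ be the unit tangent vector at $t$ that points to $\theta$. Suppose that each candidate $t$ comes with a statistic $\vect{W}_t$ in the unit tangent sphere at $t$.

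\begin{definition}[Median of ratios]
\label{def:median}
A closed ball with center $\theta$ is \emph{certified} by $Q$ if, for every $t$ outside it, $\vect{u}(t,\theta)$ is supported for the statistic $\vect{W}_t$. If some ball is certified, $T^*(Q)$ is the circumcenter of the intersection of all certified balls.
\end{definition}

\begin{lemma}
\label{lem:balls}
If $Q$ certifies a ball, then $T^*(Q)$ is well defined and lies in every certified ball.
\end{lemma}
\begin{proof}
Take finitely many certified balls, with centers $\theta_i$ and radii $r_i$. Let $t$ minimize $\max_i(D(t,\theta_i)-r_i)$, and suppose that the minimum is positive. For each index attaining the maximum, $t$ is outside the ball, so $\vect{u}(t,\theta_i)$ is supported. By Lemma~\ref{lem:hemi}, some tangent vector has positive inner product with all these directions. A small step along it lowers the maximum, a contradiction.

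Hence any finitely many certified balls meet, and by compactness they all do. Their intersection is compact and convex. It therefore has a unique circumcenter and contains it~\cite[Ch.~II.2]{bridson}.
\end{proof}

\subsection{Regression}
For $\vect{t}\in\R^p$, let $\vect{W}_{\vect{t}}$ be the direction of the ratio $\vect{Z}/(Y-\vect{t}^\top\vect{Z})$. When $p=1$ and $Q(Z=0)=0$, the resulting $T^*$ is the median of $Y/Z$.

\begin{theorem}
\label{th:reg}
For every $p\ge1$, every $\eps<1/2$, every law $P$ of the form \eqref{eq:model} and every $Q\ge(1-\eps)P$,
\[
\|T^*(Q)-\bbeta\|\le F^{-1}(q_\eps).
\]
No estimator has a smaller maximum bias, even if it is given $\eps$ and the law of $(\vect{Z},E)$. The estimator $T^*$ is regression, scale and orthogonally equivariant.
\end{theorem}
\begin{proof}
There are three steps.
\begin{itemize}
\item \textbf{Law of the ratio.} Let $\bbeta-\vect{t}=r\vect{u}$ with $r>0$ and $\|\vect{u}\|=1$. The residual is $E+rR\,\vect{u}^\top\vect{U}$, and $\vect{W}_{\vect{t}}$ is $\vect{U}$ times its sign. Adding the contributions of $\vect{U}=\vect{w}$ and $\vect{U}=-\vect{w}$, the density of $\vect{W}_{\vect{t}}$ is
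\[
P(E+rR\,\vect{u}^\top\vect{w}>0)+P(E-rR\,\vect{u}^\top\vect{w}<0)=2P(E<rR\,\vect{u}^\top\vect{w}).
\]
So $\vect{W}_{\vect{t}}$ leans toward $\vect{u}$. Moreover,
\[
P(\vect{W}_{\vect{t}}^\top\vect{u}>0)=P\Big(r+\frac{E}{\vect{u}^\top\vect{Z}}>0\Big)=F(r).
\]
\item \textbf{Upper bound.} If $r>F^{-1}(q_\eps)$, then $F(r)>q_\eps$, and $\vect{u}$ is supported by Lemma~\ref{lem:cell}. The ball with center $\bbeta$ and radius $F^{-1}(q_\eps)$ is therefore certified, and Lemma~\ref{lem:balls} gives the bound. The three kinds of transformations in the statement map certified balls to certified balls, which gives equivariance.
\item \textbf{Lower bound.} This part is classical~\cite{hs,my}. Take $\bbeta_\pm=\pm r\vect{e}_1$ with $r=F^{-1}(q_\eps)$. By symmetry and unimodality, $p_+\ge p_-$ where $yz_1>0$, and $p_+\le p_-$ where $yz_1<0$. Hence $\int\max(p_+,p_-)=2F(r)=2q_\eps$, and \eqref{eq:lower} applies.\qedhere
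\end{itemize}
\end{proof}

\subsection{The Principal Direction}
Here the parameter space is projective, and the ratio gives little evidence against candidates nearly orthogonal to the truth. This is the reason for the restriction on the angle.

\begin{theorem}
\label{th:pca}
Let $d\ge2$ and $\kappa>1$. Suppose that
\[
\sin2\alpha_\eps=\frac{2\sqrt\kappa}{\kappa-1}\,b_\eps
\]
has a solution $\alpha_\eps\in(0,\pi/6)$. Then the minimax bias for the principal direction is $\alpha_\eps$, for every law of $A$. One estimator, depending only on $\eps$ and $\kappa$, attains this bound for all laws of $A$ and all eigenvalue ratios $\kappa'\ge\kappa$.
\end{theorem}
\begin{proof}
For a unit vector $\vect{t}$, let $\vect{W}_{\vect{t}}$ be the direction in $\vect{t}^\perp$ of the ratio $(\vect{X}-\vect{t}\vect{t}^\top\vect{X})/\vect{t}^\top\vect{X}$.
\begin{itemize}
\item \textbf{Law of the ratio.} Let $\vect{v}=\cos\alpha\,\vect{t}+\sin\alpha\,\vect{u}$, with $0<\alpha<\pi/2$ and $\vect{u}\perp\vect{t}$ a unit vector. The factor $A$ cancels, so we may take $\vect{X}$ Gaussian. The density of $\vect{W}_{\vect{t}}$ is then proportional to
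\[
\int_0^\infty\!\!\int_0^\infty\exp\Big(-\frac{x^2+\rho^2}2+\frac{\kappa'-1}{2\kappa'}\big(x\cos\alpha+\rho\sin\alpha\;\vect{u}^\top\vect{w}\big)^2\Big)\rho^{d-2}\,dx\,d\rho ,
\]
so $\vect{W}_{\vect{t}}$ leans toward $\vect{u}$. The covariance matrix of $(\vect{u}^\top\vect{G},\vect{t}^\top\vect{G})$ has determinant $\kappa'$ and off-diagonal entry $(\kappa'-1)\sin\alpha\cos\alpha$. By \eqref{eq:sign},
\begin{equation}
P(\vect{W}_{\vect{t}}^\top\vect{u}>0)=\frac12+\frac1\pi\arctan\frac{(\kappa'-1)\sin2\alpha}{2\sqrt{\kappa'}} .
\label{eq:pca}
\end{equation}
By \eqref{eq:q} and Lemma~\ref{lem:cell}, $\vect{u}$ is supported under every $\eps$-contamination whenever $\alpha_\eps<\alpha<\pi/2-\alpha_\eps$.
\item \textbf{Upper bound.} Let $\mathcal V(Q)$ be the set of lines for which $Q$ is an $\eps$-contamination of some model with $\kappa'\ge\kappa$. Suppose that two of them make an angle $2\alpha\le\pi/2$ with $\alpha>\alpha_\eps$. At their bisector two opposite directions would be supported, contradicting Lemma~\ref{lem:hemi}. So $\mathcal V(Q)$ has diameter at most $2\alpha_\eps$.

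Given finitely many lines in $\mathcal V(Q)$, let $\vect{t}$ minimize the largest angle $\alpha$ to them. Then $\alpha\le2\alpha_\eps<\pi/2-\alpha_\eps$. If $\alpha>\alpha_\eps$, the directions of the farthest lines are supported and lie in an open hemisphere. A small move of $\vect{t}$ then lowers $\alpha$, a contradiction. By compactness, some line is within $\alpha_\eps$ of all of $\mathcal V(Q)$, and the estimator returns it.
\item \textbf{Lower bound.} Take $\vect{v}_\pm=\cos\alpha_\eps\,\vect{e}_1\pm\sin\alpha_\eps\,\vect{e}_2$ and $\kappa'=\kappa$. The two matrices have equal determinants, so $p_+\ge p_-$ where $x_1x_2>0$ and $p_+\le p_-$ where $x_1x_2<0$. By \eqref{eq:pca}, $\int\max(p_+,p_-)=2q_\eps$, and \eqref{eq:lower} applies.\qedhere
\end{itemize}
\end{proof}

\subsection{Shape}

\begin{theorem}
\label{th:shape}
For every $d\ge2$ and every law of $A$, the minimax bias for shape is at least
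\[
\arsinh b_\eps=\ln\tan\frac{\pi}{4(1-\eps)} .
\]
For $d=2$, one affine equivariant estimator attains this value for all $\eps<1/2$ and all laws of $A$.
\end{theorem}
\begin{proof}
Let $r=\arsinh b_\eps$ and $\Sigma_\pm=\diag(e^{\pm r},e^{\mp r},1,\dots,1)$. Then $D(\Sigma_+,\Sigma_-)=2r$. We have $p_+\ge p_-$ where $|x_1|>|x_2|$, and $p_+\le p_-$ elsewhere. Equations \eqref{eq:mod}--\eqref{eq:lower} give the lower bound.

Let $d=2$ and put $\mat{H}(\vect{u})=\left(\begin{smallmatrix}u_1&u_2\\u_2&-u_1\end{smallmatrix}\right)$. For a candidate $\mat{S}\neq\Sigma$ we can write $\mat{S}^{-1/2}\Sigma\mat{S}^{-1/2}=e^{r\mat{H}(\vect{u})}$, where now $r=D(\mat{S},\Sigma)$ and $\|\vect{u}\|=1$. For a unit vector $\vect{w}$,
\[
\cosh D\big(\mat{S}^{1/2}e^{h\mat{H}(\vect{w})}\mat{S}^{1/2},\Sigma\big)=\tfrac12\operatorname{tr}\big(e^{-h\mat{H}(\vect{w})}e^{r\mat{H}(\vect{u})}\big)=\cosh h\cosh r-\sinh h\sinh r\;\vect{u}^\top\vect{w}.
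\]
This is the hyperbolic law of cosines. The shapes therefore form the hyperbolic plane, and $\vect{u}=\vect{u}(\mat{S},\Sigma)$.

Let $\Phi$ be the polar angle of $\mat{S}^{-1/2}\vect{X}$ and set $\vect{W}_{\mat{S}}=(\cos2\Phi,\sin2\Phi)$. This is a function of the ratio of the two coordinates of $\mat{S}^{-1/2}\vect{X}$. Its density is $(\cosh r-\sinh r\;\vect{u}^\top\vect{w})^{-1}$, so it leans toward $\vect{u}$. The event $\vect{W}_{\mat{S}}^\top\vect{u}>0$ says that the coordinate along the major axis has the larger modulus, so its probability is \eqref{eq:mod}. This exceeds $q_\eps$ when $r>\arsinh b_\eps$. Lemmas~\ref{lem:cell} and~\ref{lem:balls} give $D(T^*(Q),\Sigma)\le\arsinh b_\eps$.

An invertible linear map of the data acts on shapes as an isometry, and changes $\vect{W}_{\mat{S}}$ and $\vect{u}$ by the same orthogonal map. Hence $T^*$ is equivariant.
\end{proof}

\subsection{Affine Equivariance in Any Dimension}
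We now let $(\vect{Z},Y)$ be superstatistical in $\R^{p+1}$ with an arbitrary unknown $\Sigma$. Put $\bbeta=\Sigma_{zz}^{-1}\Sigma_{zy}$ and $s^2=\Sigma_{yy}-\bbeta^\top\Sigma_{zz}\bbeta$. The invariant regression bias is
\[
\ell_\Sigma(\vect{t})=\frac1s\sqrt{(\vect{t}-\bbeta)^\top\Sigma_{zz}(\vect{t}-\bbeta)} .
\]
In the next two lemmas, $P_i$ is the law of the direction of a $\mathcal N(0,\Sigma_i)$ vector in $\R^d$, and $p_i$ is its density. Total variation distances between such laws are invariant under a common linear map.

\begin{lemma}
\label{lem:two}
Let $\Delta=\TV(P_1,P_2)$. There is a shape $\mat{S}$ with $\sinh D(\mat{S},\Sigma_i)\le\tan(\pi\Delta/2)$ for $i=1,2$. There is also a vector $\vect{t}$ with $\ell_{\Sigma_i}(\vect{t})\le\tan(\pi\Delta/2)$ for $i=1,2$.
\end{lemma}
\begin{proof}
After a linear map, $\Sigma_1=\Lambda$ and $\Sigma_2=\Lambda^{-1}$, where $\Lambda$ is diagonal with decreasing entries. Take $\mat{S}=\mat{I}_d$, which is at the same distance $r$ from both. By \eqref{eq:mod}, the two probabilities of $\{|X_1|>|X_d|\}$ differ by $\frac2\pi\arctan(\sinh r)$, and this is at most $\Delta$.

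For regression, we may assume $\bbeta_1\ne\bbeta_2$. Choose $\vect{t}$ on the segment between them with $\ell_{\Sigma_1}(\vect{t})=\ell_{\Sigma_2}(\vect{t})=r$. By \eqref{eq:sign}, the ratio $(Y-\vect{t}^\top\vect{Z})/(\bbeta_1-\bbeta_2)^\top\vect{Z}$ is positive with probabilities $\frac12\pm\frac1\pi\arctan r$ under the two laws. Hence $\frac2\pi\arctan r\le\Delta$.
\end{proof}

The next lemma says that a third law which almost fits under two distant ones must be close to one of them.

\begin{lemma}
\label{lem:three}
There are absolute constants $\delta_0>0$ and $C_0$ with the following property. If $\TV(P_1,P_2)\ge1-\delta_0$ and $\gamma=\int(p_3-\max(p_1,p_2))_+\le\delta_0$, then $\min_{i=1,2}D(\Sigma_3,\Sigma_i)\le C_0\gamma$.
\end{lemma}
\begin{proof}
Split the sphere into a set $B$ on which $p_2\ge p_1$ and its complement, on which $p_1\ge p_2$. After exchanging the indices $1,2$ if necessary, $P_3(B^c)\ge1/2$. We have
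\begin{equation}
P_1(B)\le\delta_0,\qquad\int_{B^c}(p_3-p_1)_+\le\gamma .
\label{eq:B}
\end{equation}
For $\delta_0\le1/4$ it follows that $\Delta':=\TV(P_1,P_3)\le\gamma+P_3(B)\le3/4$. Assume that $\Sigma_1=\mat{I}_d$ and that $\Sigma_3$ is proportional to $\diag(e^{l_1},\dots,e^{l_d})$, where $l_1\ge\dots\ge l_d$ have median zero.
\begin{itemize}
\item \textbf{Independent ratios bound $\vect{l}$.} For $j\le d/2$ put $h_j=(l_j-l_{d+1-j})/2$, so that $\|\vect{l}\|^2\le4\sum_jh_j^2$. By Lemma~\ref{lem:two}, $0\le h_j\le D(\Sigma_1,\Sigma_3)\le C$. The events $\{|X_j|>|X_{d+1-j}|\}$ are independent under both laws. By \eqref{eq:mod}, their probabilities are $\frac12$ and $\frac12+a_j$, with $a_j\ge ch_j$. The Hellinger affinity of two laws lies between $1-\TV$ and $\sqrt{1-\TV^2}$, and it is multiplicative over products. Hence
\[
1-\Delta'\le\prod_j(1-a_j^2)^{1/2}\le e^{-c\|\vect{l}\|^2},
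\]
which gives $\|\vect{l}\|^2\le C\Delta'$.
\item \textbf{The vector $\vect{l}$ is small.} By data processing, the relative entropy of $P_3$ with respect to $P_1$ is at most $\frac12\sum_j(e^{l_j}-1-l_j)\le C$. It is also at least $P_3(B)\ln(1/\delta_0)-\ln2$. Therefore $\Delta'\le\delta_0+C/\ln(1/\delta_0)$, and $\|\vect{l}\|$ is as small as we wish when $\delta_0$ is small.
\item \textbf{A linear bound.} Shift $\vect{l}$ so that $\sum_jl_j=0$, which does not increase its norm. With respect to $\sigma$ we have $p_1=1$ and $p_3(\vect{w})=(\sum_je^{-l_j}w_j^2)^{-d/2}$. Convexity of $x^{-d/2}$ and the bound $e^{-l}\le1-l+l^2$ for $|l|\le1$ give
\[
p_3-1\ge f-\frac d2\sum_jl_j^2w_j^2,\qquad f(\vect{w})=\frac d2\sum_jl_jw_j^2 .
\]
For a standard Gaussian vector, $\sum_jl_jG_j^2=\frac2d\|\vect{G}\|^2f(\vect{G}/\|\vect{G}\|)$, and the two random factors are independent. The left side has mean zero, variance $2\|\vect{l}\|^2$ and fourth moment at most $C\|\vect{l}\|^4$. By H\"older's inequality its mean modulus is at least $c\|\vect{l}\|$. Hence $\int f_+\,d\sigma\ge c\|\vect{l}\|$ and $\int f^2\,d\sigma\le\|\vect{l}\|^2$. Now \eqref{eq:B} and the Cauchy--Schwarz inequality yield
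\[
\gamma\ge c\|\vect{l}\|-\sqrt{\delta_0}\,\|\vect{l}\|-\tfrac12\|\vect{l}\|^2\ge\tfrac c2\|\vect{l}\|
\]
for small $\delta_0$. Since $D(\Sigma_1,\Sigma_3)\le\|\vect{l}\|$, the lemma follows.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{th:affine}
For each $\eps$ there are affine equivariant estimators of shape and of regression, the latter also regression and scale equivariant, with the following properties in every dimension and for every law of $A$.
\begin{enumerate}
\item[(a)] For an absolute constant $\eps_0<1/2$ and all $\eps\in[\eps_0,1/2)$, their maximum biases are $\arsinh b_\eps$ and $b_\eps$. These are the minimax values.
\item[(b)] As $\eps\to0$, the regression bias is at most $(\sqrt2+O(\eps))\,b_\eps$, uniformly in $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta=\eps/(1-\eps)$, $\varphi(x)=\arsinh\tan(\pi x/2)$ and $\chi(x)=\ln\sec(\pi x/2)$. Let $\mathcal K$ be the set of shapes $\Sigma$ such that the law of the direction under $Q$ dominates $1-\eps$ times that under $\mathcal N(0,\Sigma)$. It contains the true shape. Any finitely many members satisfy
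\begin{equation}
\int\max_ip_i\le1+\eta .
\label{eq:budget}
\end{equation}
By Lemma~\ref{lem:two}, $\mathcal K$ has diameter at most $2\varphi(\eta)$.
\begin{itemize}
\item \textbf{The estimators.} For regression, minimize $\sup_{\Sigma\in\mathcal K}\ell_\Sigma(\vect{t})^2$. This function is strongly convex, so the minimizer is unique and equivariant. For shape, minimize $\sup_{\Sigma\in\mathcal K}D(\mat{S},\Sigma)$. The set of minimizers is compact. By monotonicity of the matrix geometric mean, it is convex for the affine invariant Riemannian metric, which has nonpositive curvature~\cite{bhatia}. We select its circumcenter in that metric.
\item \textbf{Proof of (a).} Let $L_\Sigma(\vect{t})=\frac12\ln(1+\ell_\Sigma(\vect{t})^2)$. The quantity $1+\ell_\Sigma(\vect{t})^2$ is the quadratic form $\Sigma$ at $(-\vect{t},1)$ divided by its minimum over $\vect{t}$. Hence $|L_\Sigma(\vect{t})-L_{\Sigma'}(\vect{t})|\le D(\Sigma,\Sigma')$. We must find $\mat{S}$ and $\vect{t}$ with $D(\mat{S},\Sigma)\le\varphi(\eta)$ and $L_\Sigma(\vect{t})\le\chi(\eta)$ for all $\Sigma\in\mathcal K$.

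Decrease $\delta_0$ so that $\varphi'\ge C_0$ and $\chi'\ge C_0$ on $[1-\delta_0,1)$. Suppose first that $\mathcal K$ contains $\Sigma_1,\Sigma_2$ with $\Delta=\TV(P_1,P_2)\ge1-\delta_0$. Take $\mat{S}$ and $\vect{t}$ from Lemma~\ref{lem:two}. For any $\Sigma_3\in\mathcal K$, \eqref{eq:budget} gives $\gamma\le\eta-\Delta\le\delta_0$ in Lemma~\ref{lem:three}. Thus
\[
D(\mat{S},\Sigma_3)\le\varphi(\Delta)+C_0(\eta-\Delta)\le\varphi(\eta),\qquad
L_{\Sigma_3}(\vect{t})\le\chi(\Delta)+C_0(\eta-\Delta)\le\chi(\eta).
\]
If there is no such pair, $\mathcal K$ has diameter at most $2\varphi(1-\delta_0)$. Take any member as $\mat{S}$ and its regression vector as $\vect{t}$. Both losses are at most this constant, which is below $\varphi(\eta)$ and $\chi(\eta)$ once $\eps$ is close enough to $1/2$. The matching lower bounds are in Theorems~\ref{th:reg} and~\ref{th:shape}.
\item \textbf{Proof of (b).} Now $\mathcal K$ has diameter $O(\eps)$, so the forms $\Sigma_{zz}/s^2$ agree on $\mathcal K$ up to factors $1+O(\eps)$. By Lemma~\ref{lem:two}, the regression vectors of $\mathcal K$ form a set of diameter at most $(2+O(\eps))b_\eps$ in each of these Euclidean norms. By Jung's theorem, a Euclidean set of diameter $2r$ lies in a ball of radius $\sqrt2\,r$, which proves the claim. Jung's theorem was used in this way for a Gaussian mean in~\cite{dkklms}.\qedhere
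\end{itemize}
\end{proof}

Finally, Theorem~\ref{th:reg} cannot be extended in full to affine equivariant estimators. These satisfy $T(\text{law of }(\mat{M}\vect{Z},Y))=\mat{M}^{-\top}T(\text{law of }(\vect{Z},Y))$ for every invertible $\mat{M}$.

\begin{theorem}
\label{th:gap}
In \eqref{eq:model}, let $p=2$, let $\vect{Z}$ have density $e^{-\|\vect{z}\|}/(2\pi)$, and let $E$ be independent with density $e^{-|y|}/2$. The minimax bias $B(\eps)$ among affine equivariant estimators satisfies
\[
\liminf_{\eps\to0}\frac{B(\eps)}{F^{-1}(q_\eps)}\ge\frac{16}{9\sqrt3}>1 .
\]
\end{theorem}
\begin{proof}
The mean of $\|\vect{Z}\|$ is $2$, and that of $|Z_1|$ is $4/\pi$. Hence $2F(r)-1=4r/\pi+o(r)$ and $F^{-1}(q_\eps)\sim\pi\eps/4$.

For $j=0,1,2$, let $\vect{m}_j$ be the unit vector at angle $\psi_j=2\pi j/3$. Put $\mat{M}_j=\exp\big(\frac a2(2\vect{m}_j\vect{m}_j^\top-\mat{I}_2)\big)$, which has determinant one, and
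\[
p_j(\vect{z},y)=\frac1{4\pi}\exp\big(-\|\mat{M}_j\vect{z}\|-|y-a\,\vect{m}_j^\top\vect{z}|\big).
\]
Let $\psi$ be the polar angle of $\operatorname{sgn}(y)\vect{z}$ and $c_j=\cos(\psi-\psi_j)$. Almost everywhere, the derivative of $\ln p_j$ at $a=0$ is
\[
\|\vect{z}\|\big(\cos(\psi-\psi_j)-\tfrac12\cos2(\psi-\psi_j)\big)=\|\vect{z}\|\big(\tfrac34-(c_j-\tfrac12)^2\big).
\]
For $|\psi|\le\pi/3$ and $j=1,2$ we have $c_j\le\frac12\le c_0$. Also $c_0+c_j\le1$, because $c_0+c_1+c_2=0$. So $j=0$ gives the largest derivative on this arc. The difference quotients of $p_j$ are bounded by $C\|\vect{z}\|e^{-\|\vect{z}\|/2-|y|}$ for small $a$. By symmetry and dominated convergence,
\[
\int\max_jp_j=1+2a\cdot\frac3\pi\int_0^{\pi/3}\big(\cos\psi-\tfrac12\cos2\psi\big)d\psi+o(a)=1+\frac{9\sqrt3}{4\pi}\,a+o(a).
\]
We can therefore choose $a\sim4\pi\eps/(9\sqrt3)$ so that one law $Q$ is an $\eps$-contamination of all three models.

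Under $p_j$, the pair $(\mat{M}_j\vect{Z},Y)$ follows the stated model with coefficient $a\mat{M}_j^{-1}\vect{m}_j$. By equivariance, the maximum bias of $T$ is at least $\max_j\|\mat{M}_j^{-1}(T(Q)-a\vect{m}_j)\|$. Every point is at distance at least $a$ from some $a\vect{m}_j$, so this is at least $ae^{-a/2}$. Dividing by $\pi\eps/4$ gives the claim.
\end{proof}

\section{Methods}
\label{sec:method}
\subsection{Estimating the Regression Vector from a Sample}
An empirical measure gives no mass to very small cells, so Definition~\ref{def:cell} needs some slack. Let $Q_n$ be the empirical law of $n$ observations and let $\tau>0$. Call $\vect{u}$ supported at $\vect{t}$ if
\begin{equation}
Q_n(\vect{W}_{\vect{t}}\in\mathcal C)>\big(1+(p+1)\tau\big)\sigma(\mathcal C)-\tau
\label{eq:slack}
\end{equation}
for every cell $\mathcal C$ about $\vect{u}$. Define $T_n$ from this notion as in Definition~\ref{def:median}.

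\begin{theorem}
\label{th:sample}
Let the observations be independent with law $Q\ge(1-\eps)P$, where $P$ satisfies \eqref{eq:model}. Let $0<\delta<1$ and $\tau=C\sqrt{(p^2\ln(2p)+\ln(1/\delta))/n}$ with $C$ a large absolute constant. If $(1+(p+1)\tau)q_\eps<1$, then on an event of probability at least $1-\delta$,
\[
\|T_n-\bbeta\|\le F^{-1}\big((1+(p+1)\tau)\,q_\eps\big).
\]
\end{theorem}
\begin{proof}
Summing \eqref{eq:slack} over at most $p+1$ Voronoi regions gives a total larger than one. So Lemmas~\ref{lem:hemi} and~\ref{lem:balls} hold for the new notion.

Each event $\{\vect{W}_{\vect{t}}\in\mathcal C\}$ is a union of two intersections of at most $p+1$ half-spaces of $\R^{p+1}$, one for each sign of the residual. These events form a class of VC dimension $O(p^2\ln(2p))$~\cite{blumer}. By the uniform law of large numbers for VC classes~\cite[Ch.~8]{vershynin} and the bounded differences inequality, $Q_n\ge Q-\tau$ on this class with probability at least $1-\delta$. Then \eqref{eq:cell} gives
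\[
Q_n(\vect{W}_{\vect{t}}\in\mathcal C)\ge2(1-\eps)F(\|\bbeta-\vect{t}\|)\,\sigma(\mathcal C)-\tau
\]
for all $\vect{t}\neq\bbeta$ and all cells about $\vect{u}(\vect{t},\bbeta)$. The ball about $\bbeta$ with the stated radius is therefore certified.
\end{proof}

Since $F^{-1}$ is right-continuous, the bound tends to the minimax bias as $n\to\infty$. It is uniform over the contamination and requires no moments.

\subsection{Numerical Example}
Table~\ref{tab:values} evaluates the formulas for superstatistical data. For comparison it includes Tyler's estimator in dimension two. That estimator makes the mean of $\vect{W}_{\mat{S}}$ vanish. Under the model this mean is $\tanh(r/2)\vect{u}$, so the worst contamination gives $(1-\eps)\tanh(r/2)=\eps$. Its worst condition number is thus $e^{2r}=(1-2\eps)^{-2}$.

\begin{table}[h]
\centering
\caption{Maximum bias for $\vect{X}=A^{1/2}\vect{G}$, for any law of $A$}
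\label{tab:values}
\begin{tabular}{lcccc}
\toprule
$\eps$ & $0.05$ & $0.10$ & $0.20$ & $0.30$\\
\midrule
Minimax regression bias ($s=1$, any $p$) & $0.083$ & $0.176$ & $0.414$ & $0.797$\\
Minimax angle of the principal direction ($\kappa=9$, any $d$) & $1.8^\circ$ & $3.8^\circ$ & $9.0^\circ$ & $18.4^\circ$\\
Minimax condition number ($d=2$) & $1.18$ & $1.42$ & $2.24$ & $4.31$\\
Condition number of Tyler's estimator ($d=2$) & $1.23$ & $1.56$ & $2.78$ & $6.25$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conc}
For regression with spherical carriers, the minimax bias in any dimension equals the bias of the univariate median of ratios. For superstatistical data, the regression, principal direction and shape values found here are all functions of one Cauchy quantile, and heavy tails do not change them.

Several cases are not settled. With unknown scatter and $\eps<\eps_0$, we have only bounds for regression with $p\ge2$ and for shape with $d\ge3$, and we have not computed $\eps_0$. Theorem~\ref{th:gap} shows that an exact regression result in that range would have to use more than spherical symmetry and unimodality. We have not treated an intercept or principal angles of $30^\circ$ and above. A sample guarantee is proved only for the estimator of Theorem~\ref{th:reg}, and we do not know whether it can be computed in polynomial time.

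\end{document}
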